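# Comparing time varying regression quantiles under a random delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies whether one time varying quantile regression curve is an average of delayed copies of another. Both curves and the distribution of the delay are unknown, and the delay has a known bound. For curves in a Hölder ball of order $\beta\ge1$, we determine the minimax $\mathcal L^2$ separation rate at each leading curve $f$, up to a factor $n^{o(1)}$. It is the larger of $n^{-2\beta/(4\beta+1)}$ and $\min_k\{k/n+d_k(f)/\sqrt n\}^{1/2}$, where $d_k(f)$ is the Kolmogorov width of the set of shifts of $f$. The upper bound is attained by a polynomial time test that uses neither $f$ nor $\beta$, for nonstationary, geometrically mixing data with regular conditional densities. The lower bound holds for independent Gaussian errors, even when $f$ is known. The worst case rate is $n^{-(2\beta+1)/(4\beta+4)}$ up to logarithms. The lower bound comes from a general theorem: in Gaussian noise, testing membership of a polytope with polynomially many vertices and polynomially bounded diameter is as hard as estimating a point in it, up to a factor $n^{o(1)}$.

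*Keywords:* comparison of curves, convex null hypothesis, distributed lag, Kolmogorov width, minimax testing, nonparametric quantile regression.

## 1 Introduction

Regression quantiles go back to Koenker and Bassett (1978). Versions that drift with time were developed for nonstationary series by Zhou and Wu (2009) and Wu and Zhou (2017). Given two such curves, it is natural to ask whether the second repeats the first after a lag. For mean curves, see Härdle and Marron (1990), Collier and Dalalyan (2015) and Dette, Dhar and Wu (2021). Dhar and Wu (2020) treated monotone quantile curves, and compared cumulative infections and deaths from COVID-19.

In that application there is no single lag. The time from infection to death differs between patients, so the death curve should be an average of delayed infection curves, as in the back-calculation model of Brookmeyer and Gail (1988). A test of a fixed shift may reject for this reason alone. It then leaves open whether the second series is still explained by the first. That is the question studied here.

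Let $t_i=i/n$, and fix $\tau\in(0,1)$ and a largest delay $D>0$. We observe

$$y_{i,s}=\mathbf x_{i,s}^\top\boldsymbol\theta_s(t_i)+e_{i,s},\qquad \mathbb P(e_{i,s}\le0\mid\mathbf x_{i,s})=\tau,\qquad s=1,2,\tag{1.1}$$

where $\mathbf x_{i,s}\in\mathbb R^{p_s}$. The first sample covers $t_i\in(-D,1]$ and the second covers $t_i\in(0,1]$. For given vectors $\mathbf c_s$, put $m_s=\mathbf c_s^\top\boldsymbol\theta_s$. Write $T_uf(t)=f(t-u)$ for $t\in[0,1]$. The hypothesis is

$$H_0:\ m_2\in\mathcal C(m_1),\qquad \mathcal C(f)=\Big\{\int T_uf\,\mu(du):\mu\text{ is a probability measure on }[0,D]\Big\}.\tag{1.2}$$

Shift invariance is the case where $\mu$ is a point mass. Let $\|\cdot\|$ be the norm of $\mathcal L^2[0,1]$, and let $\Delta(f,g)$ be the distance from $g$ to $\mathcal C(f)$. We ask how large $\Delta(m_1,m_2)$ must be for a violation of (1.2) to be detectable.

For a bounded set $\mathcal A$ in a Hilbert space, define

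$$d_k(\mathcal A)=\inf_F\sup_{a\in\mathcal A}\operatorname{dist}(a,F),\qquad \gamma_n(\mathcal A)^2=\min_{k\ge1}\Big\{\frac kn+\frac{d_k(\mathcal A)}{\sqrt n}\Big\},\tag{1.3}$$

where $F$ runs over affine subspaces of dimension at most $k$. We write $d_k(f)$ and $\gamma_n(f)$ when $\mathcal A=\{T_uf:0\le u\le D\}$. For curves of Hölder smoothness $\beta\ge1$, the answer up to a factor $n^{o(1)}$ is $r_n(m_1)$, where

$$r_n(f)=\max\{\gamma_n(f),\epsilon_n\},\qquad \epsilon_n=n^{-2\beta/(4\beta+1)}.\tag{1.4}$$

Our first contribution is a test that detects distances of order $r_n(m_1)\log^2n$ under the mixing and density conditions of Section 3. The curves need not be monotone, and the two series may depend on each other. The test uses no knowledge of $m_1$, of $\beta$ or of a long run variance.

Our second contribution is a lower bound at each leading curve, which holds already for Gaussian errors and known $m_1$. Thus having to estimate $m_1$ costs at most a factor $n^{o(1)}$. The worst case exponent $(2\beta+1)/(4\beta+4)$ lies strictly between the estimation exponent $\beta/(2\beta+1)$ and the usual testing exponent $2\beta/(4\beta+1)$.

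Our third contribution is the general theorem on polytopes behind this lower bound. It assumes nothing about the positions of the vertices except a bound on the diameter.

We next describe the closest earlier results. Collier (2012) showed, for periodic curves in white noise, that an unknown fixed shift changes the rate $\epsilon_n$ by at most a logarithm. We find that an unknown delay distribution can cost a power of $n$. Butucea et al. (2022) test sparse combinations of translates of a known feature. Juditsky and Nemirovski (2002) proved that testing positivity, monotonicity or convexity is as hard as estimation, up to logarithms. Blanchard, Carpentier and Gutzeit (2018) studied convex hypotheses in $\mathbb R^d$, and showed that the orthant is nearly the hardest one. These last two lower bounds use the explicit form of particular cones. The faces of $\mathcal C(f)$ have no explicit form, and we know of no earlier lower bound of this kind for arbitrary polytopes.

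Section 2 constructs the test, Section 3 states the results, and Section 4 deals with computation. The proofs are in the supplemental material. Throughout, $L=\log n$ and $\sigma=n^{-1/2}$.

## 2 Methodology

Put $R(u)=m_2-T_um_1$ and $R(\mu)=\int R(u)\mu(du)$. The same convention applies to other functions of $u$. The following description removes $\mu$ from the hypothesis.

**Proposition 2.1.** *If $m_1$ and $m_2$ are continuous, then*
$$\Delta(m_1,m_2)=\max_{\|w\|\le1}\ \min_{0\le u\le D}\langle w,R(u)\rangle .$$

So $H_0$ fails exactly when a single function $w$, which we call a witness, has positive inner product with every $R(u)$. We search for a witness on part of the data and check it on another part.

### 2.1 One-step quantile estimates

Let $h=\lfloor\sqrt n\rfloor$. For $j=0,1,2,3$, fold $j$ consists of the indices $i$ with $\lfloor i/h\rfloor\equiv2j\pmod 8$. The other indices serve as gaps.

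Fix a sample and drop the subscript $s$. Divide its time interval into equal cells whose length is between $9h/n$ and $18h/n$. For a cell $I$ and $j=1,2,3$, let $I_j$ be the set of indices in fold $j$ with $t_i\in I$. Then $h\le|I_j|\le3h$. Let $I_0$ be the set of indices in fold 0 with $t_i$ within $n^{-1/3}$ of the midpoint of $I$.

Write $\psi_\tau(z)=\tau-\mathbf 1(z\le0)$ and $\rho_\tau(z)=z\psi_\tau(z)$. Take a minimizer of $\sum_{i\in I_0}\rho_\tau(y_i-\mathbf x_i^\top\boldsymbol\theta)$, round it to the lattice $n^{-1}\mathbb Z^p$, and call the result $\tilde{\boldsymbol\theta}_I$. Following Powell (1991), put

$$\tilde\Sigma_I=\frac{n^{1/5}}{2|I_0|}\sum_{i\in I_0}\mathbf x_i\mathbf x_i^\top\,\mathbf 1\big(|y_i-\mathbf x_i^\top\tilde{\boldsymbol\theta}_I|\le n^{-1/5}\big).$$

For $t\in I$ and $j=1,2,3$, define

$$\hat m^{(j)}(t)=\mathbf c^\top\Big\{\tilde{\boldsymbol\theta}_I+\frac{\tilde\Sigma_I^{-1}}{|I_j|}\sum_{i\in I_j}\mathbf x_i\psi_\tau(y_i-\mathbf x_i^\top\tilde{\boldsymbol\theta}_I)\Big\},\tag{2.1}$$

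with a pseudoinverse if necessary. Like the local medians of Brown, Cai and Zhou (2008), these estimates are noisy but have very small bias.

### 2.2 Basic ideas and the test

Let $\mathcal U=\{0,D/n,\ldots,D\}$ and $\hat R_j(u)=\hat m_2^{(j)}-T_u\hat m_1^{(j)}$. For each power of two $N\le n$, let $\Pi_N$ be the orthogonal projection onto polynomials of degree less than $N$. Define a matrix indexed by $\mathcal U$:

$$Q_N(u,v)=\tfrac12\langle\Pi_N\hat R_1(u),\hat R_2(v)\rangle+\tfrac12\langle\Pi_N\hat R_2(u),\hat R_1(v)\rangle .$$

The form $\mu^\top Q_N\mu$ estimates $\|\Pi_NR(\mu)\|^2$. Using two folds removes the bias due to squared noise, but the form need not be convex. As in Loh and Wainwright (2012), a global minimum is not needed. Choose, as a function of $Q_N$, any probability vector $\hat\mu_N$ satisfying

$$\min_{u\in\mathcal U}(Q_N\hat\mu_N)(u)\ge\hat\mu_N^\top Q_N\hat\mu_N-1/n.\tag{2.2}$$

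The witnesses and the test statistic are

$$w_N=\tfrac12\Pi_N\{\hat R_1(\hat\mu_N)+\hat R_2(\hat\mu_N)\},\qquad S_n=\max_N\min_{u\in\mathcal U}\frac{\langle w_N,\hat R_3(u)\rangle}{\|w_N\|},$$

with $0/0=0$. We reject $H_0$ when

$$S_n>2\kappa_n,\qquad \kappa_n=L^2/\sqrt n.\tag{2.3}$$

## 3 Asymptotic Results

Fix $K<\infty$ and $\chi\in(0,1)$. We use the following conditions for $s=1,2$.

* **(A1)** $\boldsymbol\theta_s$ is bounded by $K$ and is $K$-Lipschitz.
* **(A2)** The sequence whose $i$th term collects the pairs $(\mathbf x_{i,s},e_{i,s})$ present at time $t_i$ is absolutely regular, with mixing coefficient at most $K\chi^j$ at lag $j$.
* **(A3)** $\mathbb E\exp(|\mathbf x_{i,s}|/K)\le K$.
* **(A4)** Given $\mathbf x_{i,s}$, the error $e_{i,s}$ has a density $f_{i,s}(\cdot\mid\mathbf x_{i,s})$ that is bounded by $K$ and is $K$-Lipschitz.
* **(A5)** The matrices $\Sigma_{i,s}=\mathbb E\{f_{i,s}(0\mid\mathbf x_{i,s})\mathbf x_{i,s}\mathbf x_{i,s}^\top\}$ have eigenvalues at least $1/K$, and $|\Sigma_{i,s}-\Sigma_{j,s}|\le K|t_i-t_j|$.

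These conditions allow nonstationary errors and covariates, as well as dependence between the samples. Dhar and Wu (2020) use physical dependence measures in place of (A2), and neither condition implies the other.

For $\beta\ge1$ and $j=\lceil\beta\rceil-1$, let $\|g\|_\beta$ be the largest of the sup norms of $g,\ldots,g^{(j)}$ and the Hölder seminorm of order $\beta-j$ of $g^{(j)}$. Constants may depend on $K,\chi,\tau,D,\beta,p_s$ and $\mathbf c_s$.

**Theorem 3.1.** *Assume (A1)–(A5). The following statements hold uniformly over the models concerned.*

*(a) Under $H_0$, the test (2.3) rejects with probability $O(1/n)$.*

*(b) For every $\beta\ge1$ there is a constant $C$ such that the test rejects with probability $1-O(1/n)$ whenever $\|m_1\|_\beta\le K$, $\|m_2\|_\beta\le K$ and*
$$\Delta(m_1,m_2)\ge CL^2r_n(m_1).$$

For the lower bound, suppose that $m_1=f$ is known, and that $y_{i,2}=g(t_i)+e_{i,2}$. The errors $e_{i,2}$ are independent normal variables with unit variance and $\tau$th quantile zero. The first sample is independent of them and has a fixed law. Define

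$$\mathcal R_n(f,r)=\inf_\Psi\Big\{\sup_{g\in\mathcal C(f)}\mathbb P_g(\Psi=1)+\sup_{\|g\|_\beta\le K,\ \Delta(f,g)\ge r}\mathbb P_g(\Psi=0)\Big\},$$

where $\Psi$ runs over all tests. A test that ignores the data has risk one. Put

$$W_n=\exp\big(C\sqrt{L\log L}\big)=n^{o(1)}.$$

**Theorem 3.2.** *Let $\beta\ge1$ and $\|f\|_\beta\le K/2$.*

*(a) If the constant in $W_n$ is large enough, then $\mathcal R_n(f,r_n(f)/W_n)\to1$, uniformly in $f$.*

*(b) If $d_k(f)\asymp k^{-a}$ for some $a>0$, then $W_n$ can be replaced by a power of $L$.*

*(c) If $f'$ is bounded below by a positive constant, then (a) and (b) remain true when $g$ is required to be strictly increasing.*

**Corollary 3.1.** *Let $\beta\ge1$ and $r_n^*=n^{-(2\beta+1)/(4\beta+4)}$. Theorem 3.1(b) holds with $r_n^*$ in place of $r_n(m_1)$. Conversely, there are a constant $C$ and strictly increasing curves $f_n$ with $\|f_n\|_\beta\le K/2$ such that $\mathcal R_n(f_n,L^{-C}r_n^*)\to1$.*

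Dhar and Wu (2020) assume smoothness $\beta=3$. There the worst case rate is $n^{-7/16}$ up to logarithms, compared with $n^{-6/13}$ for a simple hypothesis and $n^{-3/7}$ for estimation.

**Remark 3.1.** The rate does depend on the leading curve. If $d_k(f)=O(k^{1/2-2\beta})$, as happens for infinitely differentiable $f$, then $r_n(f)\asymp\epsilon_n$.

A single singular point can change this. Let $f(t)=c\{t+(t-1/2)_+^\beta\}$, with an integer $\beta\ge2$. A piecewise polynomial of degree $\beta$ on an equal partition reproduces $T_uf$ on all intervals but one, so $d_k(f)=O(k^{-\beta-1/2})$. Differences of order $\beta+1$ in $u$, with step of order $1/k$, give $2k$ B-splines with disjoint supports and norms of order $k^{-\beta-1/2}$. No $k$-dimensional subspace approximates all of them to within half their norm. Hence $d_k(f)\asymp k^{-\beta-1/2}$, and $r_n(f)\asymp n^{-(\beta+1)/(2\beta+3)}$ exceeds $\epsilon_n$ by a power of $n$.

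**Remark 3.2.** An unknown fatality ratio corresponds to letting $\mu$ have total mass at most one. To allow this, add the zero function to the shifts $T_uf$, both in (1.2) and in the test. Adding one point moves the widths by at most one index. Theorem 3.1 and Theorem 3.2(a), (b) then hold with the same proofs.

The main step in the proof of Theorem 3.2 makes no use of shifts.

**Theorem 3.3.** *Fix $A\ge1$. Let $\mathcal A$ be a subset of a nonzero separable Hilbert space, with at most $n^A$ points and diameter at most $n^A$. Let $P$ be its convex hull. We observe $Y=\vartheta+\sigma\xi$, where $\xi$ is standard Gaussian white noise.*

*(a) The least squares estimator over $P$ satisfies $\sup_{\vartheta\in P}\mathbb E\|\hat\vartheta-\vartheta\|^2\le C\sqrt L\,\gamma_n(\mathcal A)^2$.*

*(b) For every test of $\vartheta\in P$ against $\operatorname{dist}(\vartheta,P)\ge\gamma_n(\mathcal A)/W_n$, the two maximal error probabilities add up to at least $1-o(1)$.*

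*The constants depend only on $A$, and the convergence is uniform in $\mathcal A$.*

Part (a) is standard and is stated for comparison. The bound on the number of vertices matters. A Euclidean ball of radius $\sigma\sqrt N$ in $\mathbb R^N$ can be tested at distances of order $\sigma$ by means of $\|Y\|^2$, although the estimation error over it has order $\sigma\sqrt N$.

## 4 Implementation of the test

The pilot estimates solve linear programs. A vector satisfying (2.2) is found by the method of Frank and Wolfe (1956).

**Algorithm 4.1.**

(a) Put $B=\max\{1,\max_{u,v}|Q_N(u,v)|\}$ and $z=1/(4Bn)$. Start from the uniform vector $\mu$.

(b) Find $u$ minimizing $(Q_N\mu)(u)$. If $\mu$ satisfies (2.2), stop.

(c) Otherwise replace $\mu$ by $(1-z)\mu+z\delta_u$ and return to (b).

Each update lowers $\mu^\top Q_N\mu$ by at least $2z/n-4Bz^2=1/(4Bn^2)$. There are therefore at most $8B^2n^2$ updates. By (B.2) below, $B=O(L^4)$ with probability tending to one, and then the test takes polynomially many operations.

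The threshold in (2.3) is conservative, since it is chosen to give the rate without estimating any variance. We have not studied its finite sample behaviour. We also do not know whether $W_n$ can be replaced by a power of $L$ for every curve.

---

# Supplemental material

## A Sketch of the proofs

Theorem 3.1 uses only one property of (2.1): linear functionals of the curves are estimated to within $\kappa_n$. The widths then control the error uniformly over $\mu$.

For Theorem 3.3 we compare a sparse combination of vertices with nonnegative weights to a dense combination with signed weights. The weights have matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Pairs of priors with very different $\ell_1$ norms also occur in tolerant testing (Canonne et al., 2022).

Two difficulties arise for an arbitrary polytope. First, some directions may be observed very accurately. We hide them by giving random positive weights to a few extra vertices. Second, a signed combination may still lie in $P$. We find a place where it does not by examining nested caps of $P$ at a sharp vertex.

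For a finite set $B$ and $b>0$, define

$$\Gamma(B,b)=\max_\pi\log\det(\mathrm{Id}+b^{-2}S_\pi),\qquad S_\pi=\sum_{v\in B}\pi(v)\,v\otimes v,$$

where $\pi$ runs over probability measures on $B$ and the operators act on the span of $B$. If $0\in\mathcal A$ and the linear functional $\ell$ is nonnegative on $\mathcal A$, the caps are represented by

$$B_t=\big\{a/\max(1,\ell(a)/t):a\in\mathcal A\big\}\subset P,\qquad t>0.$$

Put $\Lambda=L^{30}$. Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line.

## B Proofs of Theorems 3.1–3.3

We use the following splitting, familiar from entropy bounds for convex hulls (Ball and Pajor, 1990). Let $F$ be an affine subspace with direction space $E$. Let $a^\perp$ be the difference between $a$ and its projection onto $F$. For a linear functional $\zeta$ and points $\vartheta,\vartheta'$ in the convex hull of a finite set $\mathcal A$,

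$$|\zeta(\vartheta-\vartheta')|\le\|\zeta|_E\|\,\|\vartheta-\vartheta'\|+2\max_{a\in\mathcal A}|\zeta(a^\perp)|.\tag{B.1}$$

Indeed, the component of $\vartheta-\vartheta'$ orthogonal to $E$ is a difference of two convex combinations of the $a^\perp$.

### B.1 Proof of Theorem 3.1

Put $\xi_j(u)=\hat R_j(u)-R(u)$. By Proposition D.1, if $w$ does not depend on fold $j$, then $\max_u|\langle w,\xi_j(u)\rangle|\le\kappa_n\|w\|$ with probability $1-O(n^{-10})$. We apply this to $O(n)$ functions in all, and work on the event that all these bounds hold.

(a) Rounding the delay to $\mathcal U$ gives a probability vector $\mu$ with $\|R(\mu)\|\le C/n$. No $w_N$ depends on fold 3. Hence
$$\min_u\langle w_N,\hat R_3(u)\rangle\le\langle w_N,\hat R_3(\mu)\rangle\le(\kappa_n+C/n)\|w_N\|,$$
and the test does not reject.

(b) Taking for $w$ the normalized Legendre polynomials gives, for all $N\le n$,

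$$\|\Pi_N\xi_j(u)\|\le\kappa_n\sqrt N.\tag{B.2}$$

Now fix a power of two $N\asymp n^{2/(4\beta+1)}$. Write $\Pi,Q,\hat\mu,w$ for $\Pi_N,Q_N,\hat\mu_N,w_N$, and put $r=L^2r_n(m_1)$. The functions $\Pi\xi_1(u)$ do not depend on fold 2, and $\sqrt N/n\asymp\epsilon_n^2$. Therefore

$$|\langle\Pi\xi_1(u),\xi_2(v)\rangle|\le\kappa_n^2\sqrt N\le Cr^2,\qquad u,v\in\mathcal U.\tag{B.3}$$

Let $k$ attain the minimum defining $\gamma_n(m_1)$. The set $\{0\}\cup\{\Pi R(u):u\in\mathcal U\}$ lies within $d_k(m_1)+\sigma$ of a nonrandom subspace $E$ of dimension at most $k+1$. Apply Proposition D.1 to an orthonormal basis of $E$ and to the residuals of this set. Then (B.1) gives, for all $\mu$ on $\mathcal U$, all $u\in\mathcal U$ and $j=1,2$,

$$|\langle\Pi R(\mu),\xi_j(u)\rangle|\le\kappa_n\sqrt{k+1}\,\|\Pi R(\mu)\|+2\kappa_n\{d_k(m_1)+\sigma\}\le Cr\{\|\Pi R(\mu)\|+r\}.\tag{B.4}$$

By averaging, (B.2)–(B.4) also hold with probability vectors in place of $u$ and $v$.

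Let $z=\|\Pi R(\hat\mu)\|$. Since $\|R(\hat\mu)\|_\beta\le2K$, Jackson's theorem gives $z\ge\Delta(m_1,m_2)-CN^{-\beta}$. So $z/r$ exceeds any prescribed constant if the constant in the theorem is large enough. By (B.3) and (B.4),

$$\hat\mu^\top Q\hat\mu\ge z^2-Cr(z+r),$$

and, for every $u\in\mathcal U$,

$$(Q\hat\mu)(u)-\langle w,R(u)\rangle=\tfrac12\langle\Pi\hat R_2(\hat\mu),\xi_1(u)\rangle+\tfrac12\langle\Pi\hat R_1(\hat\mu),\xi_2(u)\rangle\le Cr(z+r).$$

Together with (2.2), these bounds give $\min_u\langle w,R(u)\rangle\ge z^2/2$. In particular $w\ne0$. By (B.2),
$$\kappa_n\|w\|\le\kappa_nz+\kappa_n^2\sqrt N\le Cr(z+r)<z^2/6.$$
Hence $\min_u\langle w,\hat R_3(u)\rangle\ge z^2/2-\kappa_n\|w\|>2\kappa_n\|w\|$, and the test rejects. $\Box$

### B.2 Proof of Theorem 3.3

Write $\gamma=\gamma_n(\mathcal A)$, and note that $\gamma\ge\sigma$.

(a) Let $k$ attain the minimum in (1.3). Take $F$ of dimension at most $k$ with $\|a^\perp\|\le d_k(\mathcal A)+\sigma$ for all $a\in\mathcal A$. Insert (B.1) into the inequality $\|\hat\vartheta-\vartheta\|^2\le2\sigma\langle\xi,\hat\vartheta-\vartheta\rangle$. This gives
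$$\|\hat\vartheta-\vartheta\|^2\le4\sigma^2\|\xi|_E\|^2+8\sigma\max_a|\langle\xi,a^\perp\rangle|.$$
The expectation is at most $4\sigma^2k+C\sigma\sqrt L\{d_k(\mathcal A)+\sigma\}$, as required.

(b) Translate the point supplied by Proposition D.3 to the origin, and let $\ell$ be the functional given there. Put

$$\omega=\exp\sqrt{L\log L},\qquad I=\lceil(A+2)L/\log\omega\rceil,\qquad W=\omega\Lambda^{I+1},$$
$$b=\frac{\gamma}{3W},\qquad k^*=\frac{\gamma^2}{8\sigma^2}.$$

Then $\log W=O(\sqrt{L\log L})$ and $b\ge1/n$. It suffices to show that distance $b$ cannot be detected.

If $k^*<\Lambda^{I+1}$, then $b=o(\sigma)$. Any point at distance $b$ from $P$ is then asymptotically indistinguishable from its projection onto $P$. So assume that $k^*\ge\Lambda^{I+1}$.

Let $t_i=b\omega^i$ and $k_i=k^*\Lambda^{i-I}$ for $0\le i\le I$. We compare $\Gamma(B_{t_i},b)$ with $k_i$ at the two ends of this range.

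*The largest cap.* Since $t_I\ge n^{A+1}\ge\max_{\mathcal A}\ell$, we have $B_{t_I}=\mathcal A$. For $j=\lfloor\gamma^2/(2\sigma^2)\rfloor$, definition (1.3) gives
$$d_j(\mathcal A)\ge\gamma^2/(2\sigma)>b\sqrt j.$$
By Proposition D.2(ii), $\Gamma(B_{t_I},b)>j/2\ge k_I$.

*The smallest cap.* By Proposition D.3, $B_{t_0}$ lies within $2b$ of a subspace of dimension $O(L)$. By Proposition D.2(iii), $\Gamma(B_{t_0},b)\le CL^2<\Lambda\le k_0$.

Hence there is an $i\ge1$ with $\Gamma(B_{t_i},b)\ge k_i$ and $\Gamma(B_{t_{i-1}},b)<k_i/\Lambda$. Each point of $\omega^{-1}B_{t_i}$ is a point of $B_{t_{i-1}}$ multiplied by a number in $[0,1]$. Therefore
$$\Gamma(B_{t_i},\omega b)\le\Gamma(B_{t_{i-1}},b)<k_i/\Lambda.$$
Also $\omega b=\gamma/(3\Lambda^{I+1})\le\sigma\sqrt{k_i}$. Proposition D.4 now applies with $t=t_i$, $k=k_i$ and $b'=\omega b$.

It supplies one prior that puts mass $1-o(1)$ on $P$, and another that puts mass $1-o(1)$ at distance at least $b$ from $P$. The resulting laws of $Y$ are $o(1)$ apart in total variation. This proves (b). $\Box$

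### B.3 Proof of Theorem 3.2

**Step 1: reductions.** All curves $g$ in the definition of $\mathcal R_n$ are $K$-Lipschitz. Given $Y=g+\sigma\xi$ in $\mathcal L^2[0,1]$, the averages of $Y$ over the intervals $(t_{i-1},t_i]$ are independent normal variables with unit variance. Their means are within $K/n$ of $g(t_i)$. After adding a known constant, their law is within $Kn^{-1/2}$ of that of the second sample in total variation. It therefore suffices to work in white noise.

For $1\le j\le n$, let $a_j$ be the average of $T_uf$ over $u\in[(j-1)D/n,jD/n]$. Let $\mathcal A=\{a_1,\ldots,a_n\}$, with convex hull $P\subset\mathcal C(f)$. Every point of $\mathcal C(f)$ is within $C/n$ of $P$. Also $|d_k(\mathcal A)-d_k(f)|\le C/n$, so $\gamma_n(\mathcal A)\asymp\gamma_n(f)$. Since $a_j'$ is $n/D$ times a difference of two shifts of $f$,

$$\|a_j\|_\beta\le K/2,\qquad\|a_j'\|_\beta\le Cn.\tag{B.5}$$

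We shall check that, with probability $1-o(1)$, each alternative below differs from a point of $P$ by $o(1)$ in the norm $\|\cdot\|_\beta$. It then satisfies $\|g\|_\beta\le K$. This also proves (c), because points of $P$ inherit the lower bound on $f'$, and $\|\cdot\|_\beta$ dominates the Lipschitz constant.

**Step 2: the case $\gamma_n(f)>\epsilon_n$.** Here $k^*$ in Section B.2 is at least a positive power of $n$. So the priors in that section come from Proposition D.4. With probability $1-o(1)$, the alternative has distance at least $b-C/n\ge b/2$ from $\mathcal C(f)$.

It also differs from a point of $P$ by $(L^3/m)U$, where $U=\sum_{i\le m}\varepsilon_iV_i$ and $L^{28}\le m\le n$. Each $V_i$ is a difference of two points of $\mathcal A$, multiplied by a number in $[0,1]$. By (B.5), $\|V_i\|_\beta\le K$ and $\|U'\|_\beta\le Cn^2$.

Put $j=\lceil\beta\rceil-1$ and $\alpha=\beta-j$. We have
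$$\frac{|U^{(j)}(t)-U^{(j)}(t')|}{|t-t'|^\alpha}=|t-t'|^{1-\alpha}\Big|\int_0^1U^{(j+1)}(t'+z(t-t'))\,dz\Big|.$$
This is Hölder continuous in $(t,t')$, with a fixed positive exponent and constant $O(n^2)$. The functions $U,\ldots,U^{(j)}$ are Lipschitz with constant $O(n^2)$. So $\|U\|_\beta$ is within one of a maximum over polynomially many linear functionals, each bounded by $K$ on the $V_i$.

Hoeffding's inequality, conditionally on the $V_i$, gives $\|U\|_\beta\le L\sqrt m$ with probability $1-o(1)$. Thus $(L^3/m)\|U\|_\beta\le L^{-10}$, and (a) follows in this case.

**Step 3: the case $\gamma_n(f)\le\epsilon_n$.** We use the usual random sign prior (Ingster and Suslina, 2003), and check that it stays away from $P$. Let $N=\lceil n^{2/(4\beta+1)}\rceil$. Let $\phi_1,\ldots,\phi_N$ be orthonormal rescaled copies of a smooth bump, supported in disjoint intervals of length $1/N$. With independent random signs $\varepsilon_j$, put
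$$w=\sum_j\varepsilon_j\phi_j,\qquad\epsilon=\epsilon_n/L,\qquad g=a_1+\epsilon N^{-1/2}w.$$
Then $\|g-a_1\|_\beta=O(1/L)$. The $\chi^2$ divergence of the mixture from the law under $a_1$ is $\cosh(n\epsilon^2/N)^N-1$. This tends to zero, since $n\epsilon_n^2\le\sqrt N$.

Let $k$ attain $\gamma_n(\mathcal A)$. Then $k\le C\sqrt N$ and $d_k(\mathcal A)+\sigma\le CN^{1/4}\epsilon_n$. By (B.1) and Hoeffding's inequality, with probability $1-o(1)$,
$$\langle w,\vartheta-a_1\rangle\le CLN^{1/4}(\|\vartheta-a_1\|+\epsilon_n)\qquad\text{for all }\vartheta\in P.$$
If $\|g-\vartheta\|\le\epsilon/2$, the left side is at least $\epsilon\sqrt N/2$, while the right side is at most $CL^2N^{1/4}\epsilon$. This is impossible. Hence $\Delta(f,g)\ge\epsilon/2-C/n\ge\epsilon_n/(4L)$, which proves (a) and (b) in this case.

**Step 4: polynomial widths.** It remains to prove (b) when $\gamma_n(f)>\epsilon_n$. Put

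$$k=\big\lceil(\sqrt n\,L^{32a+17})^{1/(a+1)}\big\rceil.\tag{B.6}$$

We use only that $d_j(f)\le Cj^{-a}$ for all $j$, and that $d_k(f)\ge c_0k^{-a}$ for this one $k$. Translate $a_1$ to the origin and take $\ell=0$, so that $B_t=\mathcal A$ for every $t$. Let
$$b=\tfrac12c_0k^{-a-1/2},\qquad b'=L^{32a+16}b.$$
Since $d_k(\mathcal A)>b\sqrt k$, Proposition D.2(ii) gives $\Gamma(\mathcal A,b)>k/2$. Part (iii), applied with $j=\lfloor kL^{-32}\rfloor$, gives
$$\Gamma(\mathcal A,b')\le C(j+1)L+Cj^{-2a}/b'^2\le CkL^{-31}\le k/(2\Lambda).$$
By (B.6), $b'\le\sigma\sqrt{k/2}$. So Proposition D.4 applies with $k/2$ in place of $k$, and the smoothness argument of Step 2 is unchanged. The undetectable distance is at least
$$b/2\ge L^{-C}n^{-(2a+1)/(4a+4)}.$$
Finally, (1.3) gives $\gamma_n(f)\le Cn^{-(2a+1)/(4a+4)}$. $\Box$

### B.4 Proof of Corollary 3.1

Jackson's theorem gives $d_j(f)\le Cj^{-\beta}$ when $\|f\|_\beta\le K$. Hence $\gamma_n(f)\le Cr_n^*$. Since $\epsilon_n\le r_n^*$, the first assertion follows.

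For the second, take $k$ from (B.6) with $a=\beta$, and let $M=\lceil1/D\rceil$. Rudin (1959) gives signs $s_j$ with $\sup_x|\sum_{j\le k}s_je^{\mathrm ijx}|\le5\sqrt k$. Put
$$p(t)=k^{-\beta-1/2}\sum_{j=1}^ks_j\cos(2\pi jMt),\qquad f_n(t)=c_1t+c_2p(t).$$
Bernstein's inequality for trigonometric polynomials gives $\|p\|_\beta\le C$. So positive constants $c_1,c_2$ can be chosen with $\|f_n\|_\beta\le K/2$ and $f_n'\ge c_1/2$.

Let $u$ be uniform on $[0,1/M]$. Then $\mathbb E(T_up\otimes T_up)$ is $\|p\|^2/(2k)$ times a projection of rank $2k$, and $\|p\|^2=k^{-2\beta}/2$. An affine subspace of dimension $k$, together with the functions $1$ and $t$, spans a space $E$ of dimension at most $k+3$. Therefore
$$\mathbb E\operatorname{dist}(T_up,E)^2\ge(k-3)\|p\|^2/(2k).$$
It follows that $d_k(f_n)\ge ck^{-\beta}$, and Step 4 above completes the proof. $\Box$

## C Proof of Proposition 2.1

For $\|w\|\le1$ and any $\mu$, we have $\min_u\langle w,R(u)\rangle\le\langle w,R(\mu)\rangle\le\|R(\mu)\|$. Conversely, the compact convex set of all $R(\mu)$ has an element $R^*$ of least norm. It satisfies $\langle R^*,R(u)\rangle\ge\|R^*\|^2$ for every $u$. Take $w=R^*/\|R^*\|$, or $w=0$ if $R^*=0$. $\Box$

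## D Technical propositions

**Proposition D.1.** *Assume (A1)–(A5), and let $j\in\{1,2,3\}$. If $w\in\mathcal L^2[0,1]$ is a function of the folds other than $j$, then with probability $1-O(n^{-10})$,*
$$\max_{u\in\mathcal U}|\langle w,\hat R_j(u)-R(u)\rangle|\le\kappa_n\|w\|.$$

*Proof.* Here "with high probability" means outside an event of probability $O(n^{-A})$, for any prescribed $A$. We use the coupling of Berbee (1979). It shows that $M$ successive blocks, separated by gaps of length $l$, can be replaced by independent blocks with the same laws, at a cost of $MK\chi^l$ in total variation. In particular, the four folds may be treated as independent.

Fix a sample. Let $Z_i$ be functions of $(\mathbf x_i,e_i)$ with $|Z_i|\le B(1+|\mathbf x_i|^2)$ and $\sum\mathbb EZ_i^2\le v$. Then, with high probability,

$$\Big|\sum(Z_i-\mathbb EZ_i)\Big|\le C(\sqrt v\,L+BL^4).\tag{D.1}$$

To see this, truncate at $|\mathbf x_i|\le CL$ using (A3), and form blocks of length $CL$. Couple the odd blocks with independent ones, and do the same for the even blocks. The block sums are $O(BL^3)$, and their variances add up to $O(Lv)$. Bernstein's inequality gives (D.1).

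By (A3) and (A4), we also have

$$\mathbb E\,\mathbf x_i\psi_\tau(e_i-\mathbf x_i^\top\mathbf z)=-\Sigma_i\mathbf z+O(|\mathbf z|^2).\tag{D.2}$$

*The pilot estimates.* Let $\bar{\boldsymbol\theta}$ be the coefficient at the midpoint of a cell $I$, and put $a_n=n^{-1/3}L^2$. Note that $|I_0|\asymp n^{2/3}$. Consider the convex function
$$F(\mathbf z)=\sum_{i\in I_0}\{\rho_\tau(y_i-\mathbf x_i^\top(\bar{\boldsymbol\theta}+\mathbf z))-\rho_\tau(y_i-\mathbf x_i^\top\bar{\boldsymbol\theta})\}.$$
Integrating (D.2) along a ray gives, for $|\mathbf z|=a_n$,
$$\mathbb EF(\mathbf z)=\tfrac12\sum_{i\in I_0}\mathbf z^\top\Sigma_i\mathbf z+O\{|I_0|(a_nn^{-1/3}+a_n^3)\}\ge cL^4.$$
The summands are bounded by $a_n|\mathbf x_i|$. So (D.1) gives $|F-\mathbb EF|\le CL^3$ on an $n^{-2}$-net of this sphere, with high probability. Also $F$ has Lipschitz constant $O(nL)$ with high probability. Thus $F>0=F(0)$ on the whole sphere, and convexity gives $|\tilde{\boldsymbol\theta}_I-\bar{\boldsymbol\theta}|\le2a_n$.

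Next replace $\tilde{\boldsymbol\theta}_I$ in the definition of $\tilde\Sigma_I$ by a fixed lattice point within $2a_n$ of $\bar{\boldsymbol\theta}$. By (A4) and (A5), the mean of the resulting matrix is $\Sigma_i+O(n^{-1/5})$ for every $t_i\in I$. Its entries satisfy (D.1) with $v$ and $B$ of order $n^{-7/15}$. A union bound over lattice points and cells gives $|\tilde\Sigma_I-\Sigma_i|\le Cn^{-1/5}$ with high probability.

*The update.* Condition on the folds other than $j$, with these bounds in force. By (D.2), the conditional mean of (2.1) differs from $m(t)$ by
$$O(n^{-1/2}+a_nn^{-1/5}+a_n^2)=O(\sigma).$$
Let $v$ be a fixed square integrable function on the time interval of the sample. The random part of $\int v\hat m^{(j)}$ is a sum whose $i$th term is bounded by $Cb_i|\mathbf x_i|$, where $b_i=h^{-1}\int_I|v|$ for $i\in I_j$. Cauchy–Schwarz gives $\sum b_i^2\le C\|v\|^2/n$ and $\max b_i\le Cn^{-3/4}\|v\|$. So (D.1) yields
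$$\Big|\int v(\hat m^{(j)}-m)\Big|\le CL\sigma\|v\|$$
with high probability. Apply this to $w$ in the second sample, and to its $n+1$ translates, extended by zero, in the first. $\Box$

In the next proposition, part (i) is a form of the equivalence theorem of Kiefer and Wolfowitz (1960). Part (ii) uses the greedy determinant argument of sequential design, as in Srinivas et al. (2010).

**Proposition D.2.** *Let $B$ be a finite set of vectors of norm at most $M$.*

*(i) Let $\pi$ attain $\Gamma(B,b)$, and put $G=(b^2\mathrm{Id}+S_\pi)^{-1}$ and $q=\operatorname{tr}(GS_\pi)$. Then $\langle v,Gv\rangle\le q$ on $B$, with equality on the support of $\pi$. Moreover $q\le|B|$ and $\Gamma(B,b)\le q\{1+\log(1+M^2/b^2)\}$.*

*(ii) Let $j\ge2\Gamma(B,b)$ be a positive integer. There are fewer than $j$ points $v_l\in B$ such that each $v\in B$ can be written as*
$$v=\sum_lc_lv_l+e,\qquad\sum_lc_l^2+\frac{\|e\|^2}{jb^2}\le1.$$
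*In particular, $d_j(B)\le b\sqrt j$.*

*(iii) If $B$ lies within $d$ of a subspace of dimension $j$, then $\Gamma(B,b)\le j\log(1+M^2/b^2)+d^2/b^2$.*

*Proof.* (i) The derivative of the objective in the direction $\delta_v-\pi$ is $\langle v,Gv\rangle-q$. It is nonpositive, and its average under $\pi$ is zero. If $x_l$ are the eigenvalues of $b^{-2}S_\pi$, then $q=\sum x_l/(1+x_l)$. The last two claims follow from the rank of $S_\pi$ and the inequality $\log(1+x)\le\frac x{1+x}\{1+\log(1+x)\}$.

(ii) Start with $V=jb^2\mathrm{Id}$. As long as some $v\in B$ has $\langle v,V^{-1}v\rangle>1$, select it and add $v\otimes v$ to $V$. Each step more than doubles the determinant. After $j$ steps, the empirical measure of the selected points would give $\Gamma(B,b)>j\log2$, a contradiction. So the process stops earlier. Put $c_l=\langle v_l,V^{-1}v\rangle$ and $e=jb^2V^{-1}v$. Then $v=\sum c_lv_l+e$, and
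$$\sum c_l^2+\|e\|^2/(jb^2)=\langle v,V^{-1}v\rangle\le1.$$

(iii) Apply Hadamard's inequality in an orthonormal basis whose first $j$ vectors span the subspace. Use $\log(1+x)\le x$ for the remaining diagonal entries. $\Box$

The next proposition says that every polytope has a vertex that is sharp in all but logarithmically many directions.

**Proposition D.3.** *Let $\mathcal A$ have $M$ points. There are a point $a_0\in\mathcal A$, a subspace $E$ with $\dim E\le4\log M$, and a linear functional $\ell$ with $\|\ell\|^2\le2\log M$, such that*
$$\operatorname{dist}(a-a_0,E)\le2\ell(a-a_0)\qquad\text{for all }a\in\mathcal A.$$

*Proof.* Let $Z$ be standard Gaussian on the span of $\mathcal A$. Some $a_0$ minimizes $\langle Z,a\rangle$ over $\mathcal A$ with probability at least $1/M$. This event is a convex cone. Let $\nu$ be the law of $Z$ conditioned on it, with mean $\bar z$ and covariance $\Omega$.

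The relative entropy of $\nu$ with respect to the standard Gaussian law is at most $\log M$. A Gaussian law maximizes entropy for a given covariance. So the eigenvalues $\omega_l$ of $\Omega$ satisfy
$$\|\bar z\|^2+\sum_l(\omega_l-1-\log\omega_l)\le2\log M.$$
All summands are nonnegative, and those with $\omega_l<1/4$ exceed $1/2$. Let $E$ be spanned by the corresponding eigenvectors, and put $\ell=\langle\bar z,\cdot\rangle$. The bounds on $\dim E$ and $\|\ell\|$ follow.

Under $\nu$, the variable $\langle Z,a-a_0\rangle$ is nonnegative. It is log-concave, being a marginal of a log-concave law. Such a variable has increasing failure rate, so its standard deviation is at most its mean (Barlow and Proschan, 1975). Hence
$$\tfrac12\operatorname{dist}(a-a_0,E)\le\langle a-a_0,\Omega(a-a_0)\rangle^{1/2}\le\ell(a-a_0).\qquad\Box$$

**Proposition D.4.** *Let $\mathcal A$ be as in Theorem 3.3, with $0\in\mathcal A$. Let $\ell$ be a linear functional that is nonnegative on $\mathcal A$, with $\|\ell\|\le L$. Suppose that $t\ge b\ge1/n$, $b'>0$ and $k\ge\Lambda$ satisfy*
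$$\Gamma(B_t,b)\ge k,\qquad\Gamma(B_t,b')\le k/\Lambda,\qquad b'\le\sigma\sqrt k.$$
*Then there are random points $\vartheta_0,\vartheta_1$, independent of $\xi$, such that the laws of $\vartheta_0+\sigma\xi$ and $\vartheta_1+\sigma\xi$ are $o(1)$ apart in total variation. With probability $1-o(1)$,*
$$\vartheta_0\in P,\qquad\operatorname{dist}(\vartheta_1,P)\ge b,\qquad\vartheta_1-\frac{L^3}m\sum_{i=1}^m\varepsilon_iV_i\in P.$$
*Here $L^{28}\le m\le|\mathcal A|$ and $V_i\in B_t$. The $\varepsilon_i$ are independent symmetric variables in $\{-1,0,1\}$, independent of the $V_i$. The $o(1)$ terms depend only on $n$ and $A$.*

*Proof.* **Step 1: two laws for the weights.** Put $J=\lceil L\rceil$ and $\delta=L^{-8}$. For a polynomial $p$ of degree at most $J$, Markov's inequality for derivatives gives $|p^{(l)}(0)|\le(2J^2)^l\sup_{[0,1]}|p|$. By Taylor's formula,
$$\big|\tfrac12p(\delta)+\tfrac12p(-\delta)-p(0)\big|\le\{\cosh(2J^2\delta)-1\}\sup_{[0,1]}|p|\le CL^{-12}\sup_{[0,1]}|p|.$$
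By the Hahn–Banach and Riesz theorems, this functional of $p$ is represented by a signed measure $\varkappa^+-\varkappa^-$ on $[0,1]$ with total variation at most $CL^{-12}$. Taking $p=1$ shows that $\varkappa^+$ and $\varkappa^-$ have the same mass $\varpi\le CL^{-12}$.

Write $[x]$ for the point mass at $x$. The probability measures
$$\nu_0=\frac{[0]+\varkappa^+}{1+\varpi},\qquad\nu_1=\frac{\frac12[\delta]+\frac12[-\delta]+\varkappa^-}{1+\varpi}$$
have the same first $J$ moments.

**Step 2: the priors.** Take $\pi,G,q$ from Proposition D.2(i) for $(B_t,b)$, and put $m=\lceil q\rceil$. Then $k\le CLm$, so $L^{28}\le m\le|\mathcal A|$. Take the points $v_l$ from Proposition D.2(ii) for $(B_t,b')$, with $j=\lceil2k/\Lambda\rceil\le3k/\Lambda$. Put $\lambda=L^{11}/m$. These choices give

$$\lambda m\varpi\le C/L,\qquad\lambda Lj\le CL^{-17},\qquad\lambda^2jb'^2\le CL^{-6}\sigma^2.\tag{D.3}$$

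Let $V_i\sim\pi$, $\eta_i\sim\nu_\iota$ and $Z_l\sim N(0,1)$ be independent. For $\iota=0,1$, define
$$\vartheta_\iota=\lambda\sum_{i=1}^m\eta_iV_i+\lambda\sum_l(L+Z_l)v_l.$$

With probability $1-o(1)$, all $|Z_l|\le L$. By (D.3) and Markov's inequality, the weights in $\vartheta_0$ are nonnegative and add up to at most one, with probability $1-o(1)$. Since $0\in B_t$, this gives $\vartheta_0\in\operatorname{conv}B_t\subset P$.

Under $\nu_1$, write $\eta_i=\delta\varepsilon_i+\eta_i^+$. Here $\varepsilon_i=\pm1$ and $\eta_i^+=0$ on the two point masses, while $\varepsilon_i=0$ and $\eta_i^+\in[0,1]$ on the component $\varkappa^-$. Then $\mathbb E\eta_i^+\le\varpi$. The same argument shows that, with probability $1-o(1)$,

$$\vartheta_1=\vartheta^++\frac{L^3}mU,\qquad\vartheta^+\in\operatorname{conv}B_t,\qquad U=\sum_{i=1}^m\varepsilon_iV_i.\tag{D.4}$$

**Step 3: the observations have nearly the same law.** Change the law of the $\eta_i$ from $\nu_0$ to $\nu_1$ one index at a time. At step $i$, condition on $V_1,\ldots,V_m$ and on the other $\eta$'s. Write $V_i=\sum c_lv_l+e$ as in Proposition D.2(ii). The observation is a constant plus
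$$\lambda\sum_l(Z_l+\eta_ic_l)v_l+\sigma(\xi+\eta_i\lambda e/\sigma).$$
It is thus a fixed function of $(Z,\xi)+\eta_iz$, where $z=(c,\lambda e/\sigma)$. By (D.3), $\|z\|\le1$.

Expand the likelihood ratios of the two mixtures, relative to the law of $(Z,\xi)$, in Hermite polynomials. The squared $\mathcal L^2$ norm of their difference is
$$\sum_{l>J}\frac{\|z\|^{2l}}{l!}\Big(\int x^l\,d\nu_1-\int x^l\,d\nu_0\Big)^2\le\frac C{J!}.$$
The $m$ steps therefore cost at most $Cm/\sqrt{J!}$ in total variation. This tends to zero, since $m\le n^A$ and $J\ge\log n$.

**Step 4: the alternative is far from $P$.** We use three bounds, each of which holds with probability $1-o(1)$. For $v\in B_t$, Proposition D.2(i) gives

$$|\langle V_i,Gv\rangle|\le q,\qquad\mathbb E\langle V_i,Gv\rangle^2=\langle v,GS_\pi Gv\rangle\le\langle v,Gv\rangle\le q.\tag{D.5}$$

First, the diagonal part of $\langle U,GU\rangle$ equals $q\sum\varepsilon_i^2$. By (D.5), the off-diagonal part has second moment at most $2m^2q$. Since $q\to\infty$ and $\varpi\to0$,
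$$mq/2\le\langle U,GU\rangle\le2mq.$$
Second, (D.5), Bernstein's inequality and a union bound give
$$\max_{v\in B_t}|\langle GU,v\rangle|\le H:=CqL.$$
Third, $0\le\ell\le t$ on $B_t$. Chebyshev's inequality gives $|\ell(U)|\le tL\sqrt m$, and then (D.4) gives $\ell(\vartheta_1)\le2t$.

Consider the linear functional
$$\Phi=\langle GU,\cdot\rangle-(H/t)\,\ell.$$
Each $a\in\mathcal A$ equals $\max(1,\ell(a)/t)\,v$ for some $v\in B_t$. Hence $\Phi(a)\le H$, and so $\Phi\le H$ on $P$. On the other hand,
$$\Phi(\vartheta_1)\ge\frac{L^3}m\langle U,GU\rangle-H-2H\ge\frac{L^3q}2-3H.$$
Since $G\preceq b^{-2}\mathrm{Id}$ and $t\ge b$,
$$\|\Phi\|\le\sqrt{2mq}/b+HL/t\le CqL^2/b.$$
Therefore
$$\operatorname{dist}(\vartheta_1,P)\ge\frac{L^3q/2-4H}{CqL^2/b}\ge cLb\ge b.\qquad\Box$$
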